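# Using Indifferences to Bound the Distortion of Instant Runoff Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When voters rank candidates by their distance in a metric space, Instant Runoff Voting (IRV) can elect a candidate whose social cost exceeds the optimum by an unbounded factor. Approval-IRV and Split-IRV are two generalizations of IRV that accept ballots with indifferences. We ask how much indifference gives the best worst-case guarantee.

If each voter rounds her distances down to powers of 2, in a unit of her choice, then Approval-IRV has metric distortion exactly 8. No way of grouping distances into intervals, used by all voters, does better. The rounding is essential: if voters tie only exactly equidistant candidates, the distortion is $\Theta(m^{1/3})$ for $m$ candidates, compared with $O(\log m)$ for IRV. For Split-IRV, rounding to powers of any fixed base gives distortion $\exp(\Theta(\sqrt{\log\log m}))$, which is unbounded.

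For multi-winner elections with such rounded ballots, we show that generalized Proportionality for Solid Coalitions implies a constant-factor cost guarantee for every group that exceeds its quotas by a fixed factor. This applies to Approval-STV.

## 1 Introduction

Instant Runoff Voting (IRV) removes candidates one at a time, always choosing one with the fewest first places. Delemazure and Peters [2024] compare two ways of running it when ballots may contain ties. Under *Approval-IRV*, a voter gives a full point to each of her best remaining candidates. Under *Split-IRV*, these candidates share one point.

Once ties are allowed, voters must decide how freely to use them. A voter who ties everything has no influence. One might expect the other extreme to be best for society, with a tie reported only when two candidates are exactly equally good. This paper asks whether that is so: *how finely should voters distinguish between candidates if we want the best guarantee on the winner?*

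We use the metric distortion model [Anshelevich et al., 2018]. Voters and candidates are points of a metric space, and the cost of a candidate is its total distance to the voters. The distortion of a rule is the worst ratio between the cost of a winner and the optimal cost. Each voter has a *scale*, which divides the possible distances into intervals, and she ties the candidates that fall in the same interval. In a *$\lambda$-scale*, the endpoints of the intervals grow by a factor $\lambda>1$. We use $\lambda=1$ for a voter who reports only exact ties. The rule sees only the resulting weak orders.

For Approval-IRV the question has an exact answer: the best choice is $\lambda=2$.

**Prior discussion in the literature.** On linear orders, the distortion of IRV with $m$ candidates is $O(\log m)$ and $\Omega(\sqrt{\log m})$ [Skowron and Elkind, 2017]. Anagnostides et al. [2022] improve the upper bound by restricting the space, obtaining 15 on the line and $O(d\log\log m)$ in doubling dimension $d$. Our upper bounds hold in every metric space. Other rules achieve distortion 3 on linear orders [Gkatzelis et al., 2020], but our interest is in IRV, which is used in political elections.

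Delemazure and Peters [2024] find in experiments that adding ties usually improves the winner, and that Approval-IRV gains more than Split-IRV. They propose a distortion analysis, and an explanation of this finding, as future work. We give a worst-case counterpart of their finding, and go on to optimize the amount of indifference. Our $\lambda$-scales are a multiplicative version of their "radius" model, in which all intervals have equal length.

The position of a tie says something about preference strength. Abramowitz et al. [2019] design rules that exploit such information, including for voters who abstain from close pairwise comparisons. Goyal and Sarmasarkar [2024] study distortion when rankings are noisy. We know of no earlier distortion analysis of either generalization of IRV.

**Our results.** Our main result determines the distortion of Approval-IRV when the number of candidates is unrestricted.

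> **Theorem 3.1.** If all voters use $\lambda$-scales with $\lambda\ge 9/5$, the distortion of Approval-IRV is exactly $2\lambda^2/(\lambda-1)$. For $1<\lambda<9/5$, it is at least this value and exceeds it by at most 2.

The minimum is 8, attained only at $\lambda=2$. Irregular scales cannot improve on it.

> **Theorem 3.3.** For every scale, the distortion of Approval-IRV when all voters use that scale is at least 8.

As the scale becomes finer, the guarantee deteriorates, until it is much worse than that of IRV.

> **Theorem 3.4.** For $\lambda$-scales with $1\le\lambda\le2$, the distortion of Approval-IRV is $\Theta(\min\{m^{1/3},1/(\lambda-1)\})$.

Split-IRV also benefits from coarse ballots, but no $\lambda>1$ makes its distortion bounded.

> **Theorem 4.1.** For $\lambda$-scales with fixed $\lambda>1$, the distortion of Split-IRV is $\exp(\Theta(\sqrt{\log\log m}))$.

So for fixed $\lambda>1$ and large $m$, Approval-IRV has a better guarantee than Split-IRV, which has a better guarantee than IRV on linear orders. For $\lambda=1$, Approval-IRV is the worst of the three (Table 1).

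| Ballots | Approval-IRV | Split-IRV |
|---|---|---|
| Linear orders [Skowron and Elkind, 2017] | $\Omega(\sqrt{\log m})$, $O(\log m)$ | $\Omega(\sqrt{\log m})$, $O(\log m)$ |
| Exact ties only ($\lambda=1$) | $\Theta(m^{1/3})$ | $O(\log m)$ |
| Fixed $\lambda>1$ | $\Theta(1)$, and 8 for $\lambda=2$ | $\exp(\Theta(\sqrt{\log\log m}))$ |

*Table 1. Distortion of the two rules.*

Finally, we consider committees. For $\lambda$-scales with fixed $\lambda>1$, Theorem 5.2 shows that generalized Proportionality for Solid Coalitions by itself implies an approximate core guarantee, and in particular bounded distortion when there is one seat.

## 2 Preliminaries

There is a set $N$ of $n$ voters, a finite set $C$ of candidates, and a metric $d$ on $N\cup C$. As usual, distinct points may be at distance 0. We write $\mathrm{cost}(c)=\sum_{i\in N}d(i,c)$.

*Scales.* A *scale* is a partition of $[0,\infty)$ into intervals, called *cells*, which may be single points. Voter $i$ reports $a\succ_i b$ if $d(i,a)$ lies in a lower cell of her scale than $d(i,b)$. She reports a tie if the two distances lie in the same cell.

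For $1<\lambda\le\Lambda$, a *$(\lambda,\Lambda)$-scale* has the cells $\{0\}$ and $[\beta_j,\beta_{j+1})$ for $j\in\mathbb Z$, where the *thresholds* $\beta_j>0$ satisfy $\lambda\le\beta_{j+1}/\beta_j\le\Lambda$. A *$\lambda$-scale* is a $(\lambda,\lambda)$-scale. In the *1-scale*, every cell is a single point. Different voters may use different thresholds.

*Voting rules.* In each round, a voter's *top set* consists of her most preferred remaining candidates, and we say that she *approves* them. A voter with a top set of size $z$ gives each of its members 1 point under Approval-IRV, and $1/z$ points under Split-IRV. A candidate with the lowest score is eliminated. A *winner* is a candidate who remains last under some way of breaking ties in the scores. Note that a voter who approves a candidate keeps approving it as long as it remains.

*Distortion.* Let $\mathrm{dist}_\lambda(f,m)$ be the supremum of $\mathrm{cost}(w)/\min_c\mathrm{cost}(c)$ over all elections with at most $m$ candidates in which every voter uses a $\lambda$-scale, and over all winners $w$ under $f$. We read $0/0$ as 1. Let $\mathrm{dist}_\lambda(f)=\sup_m\mathrm{dist}_\lambda(f,m)$. If some candidate has cost 0 in such an election, then only candidates of cost 0 are ever approved, and one of them wins under either rule. We ignore this case from now on.

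*Balls.* In each upper bound we fix a candidate $x$ and write
$$r_i=d(i,x),\qquad B_s=\{c\in C: d(x,c)\le s\}.$$
Given a run of a rule with winner $w$, let $D=d(x,w)$. For $0\le s<D$, let $y_s$ be the last member of $B_s$ to be eliminated, and let $\tau(s)$ be the round in which this happens. The idea of following the eliminations through growing balls is due to Skowron and Elkind [2017].

Voter $i$ is *solid at* $s>0$ if $[s-r_i,s+r_i]$ is contained in one of her cells.

**Lemma 2.1.** *Suppose voter $i$ uses a $(\lambda,\Lambda)$-scale.*

*(a) If $i$ is solid at $s$, then $y\succcurlyeq_i c$ for all $y\in B_s$ and $c\notin B_s$.*

*(b) If $i$ is solid at $s$ and $c\succcurlyeq_i y$ for some $y\in B_s$, then $d(x,c)<\Lambda s$.*

*(c) For every $t>0$, the set of $s\in[t/\lambda,t]$ at which $i$ is not solid has total length at most $4r_i$.*

*Proof.* Let the cell $[a,b)$ contain $[s-r_i,s+r_i]$. For $y\in B_s$ and $c\notin B_s$ we have $d(i,y)\le s+r_i<b$ and $d(i,c)>s-r_i\ge a$. This gives (a).

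In (b), we have $d(i,c)<b\le\Lambda(s-r_i)$, so $d(x,c)<\Lambda(s-r_i)+r_i\le\Lambda s$.

For (c), the interval $(t/\lambda,t)$ contains at most one threshold, so it meets at most two cells. Within a cell $[a,b)$, the voter is solid whenever $a+r_i\le s<b-r_i$. ∎

## 3 Single-winner voting: Approval-IRV

### 3.1 The distortion on geometric scales

For $\lambda>1$, let $\kappa_\lambda=2\lambda^2/(\lambda-1)$. Since $\kappa_\lambda-8=2(\lambda-2)^2/(\lambda-1)$, we have $\kappa_\lambda\ge8$, with equality only for $\lambda=2$.

**Theorem 3.1.** *For every $\lambda>1$, we have $\kappa_\lambda\le\mathrm{dist}_\lambda(\text{Approval-IRV})\le\kappa_\lambda+2$. For $\lambda\ge9/5$, we have $\mathrm{dist}_\lambda(\text{Approval-IRV})=\kappa_\lambda$.*

The upper bounds rest on the fact that, for most radii $s$, a voter close to $x$ approves the last candidate in $B_s$, whichever candidate that is. Such voters therefore cannot be kept divided. The lower bound is proved in Section 3.2.

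*Proof of the upper bounds.* Let $x$ be an optimal candidate and $w$ a winner. We may assume $D>0$. Put $\kappa=\kappa_\lambda$ if $\lambda\ge9/5$, and $\kappa=\kappa_\lambda+2$ otherwise.

For $0\le s<D$, let $g_i(s)\in\{-1,0,1\}$ be the points that $i$ gives to $y_s$ minus the points that she gives to $w$, both in round $\tau(s)$. Since $y_s$ has the lowest score in that round, $\sum_i g_i(s)\le0$. Let $t=\frac{\kappa-1}{\kappa+1}D$. We claim that every voter satisfies
$$\int_0^t g_i(s)\,ds\ \ge\ \frac{2\,d(i,w)}{\kappa}-2r_i. \tag{1}$$
Summing (1) over the voters gives $\mathrm{cost}(w)\le\kappa\cdot\mathrm{cost}(x)$, as required.

Fix $i$ and write $r=r_i$ and $e=d(i,w)$. We use two observations.

- If $s\le e-r$, then $d(i,y_s)\le e$, so $g_i(s)\ge0$.
- If $b\le e$ is a threshold of $i$ and $b/\lambda+r\le s<b-r$, then $g_i(s)=1$. Indeed, $i$ is solid at $s$, so she approves $y_s$ by Lemma 2.1(a). She does not approve $w$, because $d(i,y_s)<b\le e$.

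From $D\le e+r$ we get
$$t-(e-r)\le\frac{2(\kappa r-e)}{\kappa+1}. \tag{2}$$
If $e\le\kappa r$, then by (2) and the first observation, $g_i$ is negative on a part of $[0,t]$ of length at most $2(\kappa r-e)/\kappa$. This gives (1).

So assume $e>\kappa r$. Then (2) gives $t+r<e$, and hence $g_i\ge0$ on $[0,t]$.

*Case 1: $\lambda<9/5$.* Let $b$ be the largest threshold with $b\le t+r$, so that $b>(t+r)/\lambda$. By the second observation, the integral is at least
$$b\Big(1-\frac1\lambda\Big)-2r\ \ge\ \frac{2(t+r)}{\kappa_\lambda}-2r.$$
Since $D\ge e-r$, we have $t+r\ge\frac{\kappa-1}{\kappa+1}e\ge\frac{\kappa-2}{\kappa}e=\frac{\kappa_\lambda}{\kappa}e$. This gives (1).

*Case 2: $\lambda\ge9/5$.* Using $D\ge e-r$, $\kappa r<e$ and $\kappa\ge8$, we find
$$t-r\ \ge\ \frac{(\kappa-1)e-2\kappa r}{\kappa+1}\ \ge\ \frac{\kappa-3}{\kappa+1}\,e\ \ge\ \frac59\,e\ \ge\ \frac e\lambda. \tag{3}$$
Let $b$ be the largest threshold with $b\le e$, so that $b>e/\lambda$. If $b-r\le t$, the integral is at least $b(1-1/\lambda)-2r\ge2e/\kappa-2r$.

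Otherwise, apply the second observation to the thresholds $b/\lambda$ and $b$. It shows that $g_i=1$ on $[b/\lambda^2+r,\ b/\lambda-r)$ and on $[b/\lambda+r,\ t]$. These sets are disjoint, and by (3) they lie in $[0,t]$. Using (3) again, the integral is at least
$$t-\frac b{\lambda^2}-3r\ \ge\ \frac e\lambda-\frac e{\lambda^2}-2r\ =\ \frac{2e}\kappa-2r.\qquad∎$$

### 3.2 No scale does better than doubling

In this subsection all voters use the same scale. Suppose that $\{0\}$ is a cell and that all cells are bounded. Let $U(p)$ be the supremum of the cell containing $p$.

The following construction gives all our lower bounds for Approval-IRV. As in the construction of Skowron and Elkind [2017], most voters stay divided while a few others keep distant candidates in the race. Under Approval-IRV, a single voter can do this for many candidates at once.

**Lemma 3.2.** *Let $r>0$ and $0=p_0<\dots<p_J$ be such that $p_{j+1}$ lies in a lower cell than $p_j+2r$ for all $j<J$. Let $e\ge p_J+2r$ lie in the same cell as $p_J+2r$. For every integer $Q\ge1$, there is an election with $Q(J+1)+2$ candidates in which the unique Approval-IRV winner $w$ and another candidate $x$ satisfy*
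$$\mathrm{cost}(w)\ge Qe,\qquad \mathrm{cost}(x)\le Qr+4(J+2)U(e).$$

*Proof.* Take $Q+1$ rays joined at the point $x$, with the path metric. On ray $i\le Q$, place a candidate $c_{i,j}$ at distance $r+p_j$ from $x$ for each $j=0,\dots,J$, and place voter $i$ at $c_{i,0}$. On the last ray, place $w$ at distance $e-r$ from $x$. Then voter $i$ is at distance $p_j$ from $c_{i,j}$, at distance $p_j+2r$ from $c_{i',j}$ for $i'\ne i$, and at distance $e$ from $w$. We say that $c_{i,j}$ has *level* $j$, that $x$ has level $-1$, and that $w$ has level $J+1$.

Choose $F$ and $F'$ in different cells such that $e\le F<F'\le2U(e)$ and $F'-F$ is smaller than every distance between two candidates. Such numbers exist close to $U(e)$. For each $l=0,\dots,J+1$, add two voters, called *guards*, at distance $F$ from the candidates of level at least $l$ and at distance $F'$ from the other candidates. Guards are at distance $F$ from each other. The triangle inequality holds, because all distances between candidates lie between $F'-F$ and $2F$, and $F'\le2F$. The cost bounds are immediate.

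While $w$ remains, a candidate of level $j$ is approved by exactly $2(j+1)$ guards. Nobody approves $x$ at the start, so $x$ is eliminated first. Now suppose that $j$ is the lowest remaining level and that all candidates of higher levels remain.

If $j<J$, each voter $i\le Q$ strictly prefers $c_{i,j+1}$ to the level-$j$ candidates on other rays. So a candidate of level $j$ has score at most $2(j+1)+1$, whereas candidates of higher levels have at least $2(j+2)$.

If $j=J$, every voter $i'\le Q$ other than $i$ who approves $c_{i,J}$ also approves $w$. Since $w$ has two more guards, it has a higher score than $c_{i,J}$.

In both cases a candidate of level $j$ is eliminated. Hence $w$ wins. ∎

Let $M(p)$ be the supremum of the lengths of the cells that meet $[0,p]$. It is finite, since $M(p)\le U(p)$. Given $p>0$ and $2r>M(p)$, the lemma applies to $p_j=jp/J$ as soon as $p/J<2r-M(p)$. Letting $Q\to\infty$ and $e\to U(p+2r)$, we obtain
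$$\text{distortion}\ \ge\ \frac{U(p+2r)}{r}\qquad\text{whenever }p>0\text{ and }2r>M(p). \tag{4}$$

*Proof of the lower bound in Theorem 3.1.* Take the thresholds $\lambda^j$ and $p=1$. Then $M(p)=\lambda-1$, and $U(p+2r)\ge\lambda^2$ whenever $2r>\lambda-1$. Let $2r$ decrease to $\lambda-1$ in (4). ∎

Bound (4) compares the end of a cell with the longest cell before it. This resembles the online bidding problem, where doubling is optimal with ratio 4 [see Chrobak et al., 2008]. The last step of the next proof is the standard argument from that setting.

**Theorem 3.3.** *For every scale, the distortion of Approval-IRV over the elections in which all voters use that scale is at least 8.*

*Proof.* If $\{0\}$ is not a cell, or if some cell is unbounded, then one voter who ties two candidates already gives unbounded distortion. So we may use (4).

Suppose the distortion is less than 8. Then it is at most $2\alpha/(1+\eta)$ for some $\alpha<4$ and $\eta>0$. We have $M(p)>0$ for all $p>0$, since otherwise we could let $r\to0$ in (4). Define $q_0=1$ and $q_{k+1}=q_k+(1+\eta)M(q_k)$. Applying (4) with $p=q_k$ and $2r=(1+\eta)M(q_k)$ gives
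$$U(q_{k+1})\le\alpha M(q_k).$$
Since $M$ is non-decreasing, $q_k\to\infty$, and so $M(q_k)\to\infty$. Let $v_0<v_1<\cdots$ be the distinct values of $M(q_k)$, and let $S_j=v_0+\dots+v_j$.

The cells that meet $[0,q_{k+1}]$ but not $[0,q_k]$ lie in $[U(q_k),U(q_{k+1})]$. Hence $M(q_{k+1})>M(q_k)$ implies $U(q_{k+1})\ge U(q_k)+M(q_{k+1})$. By induction, $U(q_k)\ge S_j$ whenever $M(q_k)=v_j$.

For $j\ge1$, the step at which $M(q_k)$ changes from $v_j$ to $v_{j+1}$ now gives $S_{j+1}\le\alpha v_j=\alpha(S_j-S_{j-1})$. So the ratios $z_j=S_{j+1}/S_j$ satisfy
$$z_j\le\alpha\Big(1-\frac1{z_{j-1}}\Big)\le\frac\alpha4\,z_{j-1}.$$
Thus $z_j\to0$, which contradicts $z_j>1$. ∎

### 3.3 Fine scales

As $\lambda\to1$, the value $\kappa_\lambda$ grows without bound, and the number of candidates becomes the limiting factor.

**Theorem 3.4.** *For $1\le\lambda\le2$, we have $\mathrm{dist}_\lambda(\text{Approval-IRV},m)=\Theta(\min\{m^{1/3},1/(\lambda-1)\})$. The implied constants are absolute, and $1/0=\infty$.*

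*Proof sketch.* The lower bound follows from Lemma 3.2. For the upper bound, let the average distance to the optimum be 1. For the eliminations to pass through a shell of constant width that contains $z$ candidates, the lowest score must rise by $\Omega(n/z)$. There are $\Omega(D)$ shells within radius $D/2$, so the lowest score reaches $\Omega(nD^2/m)$. But only $O(n/D)$ voters can approve $w$ at that time. The full proof is in Appendix A.1. ∎

## 4 Single-winner voting: Split-IRV

Split-IRV is equivalent to replacing each ballot by an equal mixture of its linear refinements and then running IRV [see Delemazure and Peters, 2024]. For $\lambda=1$, all these refinements are consistent with the metric. The $O(\log m)$ bound of Skowron and Elkind [2017] for IRV therefore gives $\mathrm{dist}_1(\text{Split-IRV},m)=O(\log m)$. Coarser ballots improve this, though not to a constant.

**Theorem 4.1.** *For every fixed $\lambda>1$, we have $\mathrm{dist}_\lambda(\text{Split-IRV},m)=\exp(\Theta(\sqrt{\log\log m}))$ as $m\to\infty$.*

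*Proof sketch.* Again let the average distance to the optimum be 1. For a suitable large radius $s$, almost all voters approve $y_s$. It can then be eliminated only if they spread their points over almost all remaining candidates. We deduce that, as $s$ grows by a constant factor, the *logarithm* of the number of remaining candidates shrinks by a factor $\Omega(s)$. This gives $(\log D)^2=O(\log\log m)$.

For the lower bound, we thin out the top sets of the central voters very slowly. A small group of other voters, whose votes are transferred many times, can then control the order of elimination. The full proof is in Appendix A.2. ∎

## 5 Multi-winner voting

We now elect a committee $W\subseteq C$ of size $k$. Let $q=n/(k+1)$ be the Droop quota. We use the following axiom of Aziz and Lee [2020].

**Definition 5.1.** A committee $W$ satisfies *generalized Proportionality for Solid Coalitions (generalized PSC)* if the following holds for all integers $\ell\ge1$, all $S\subseteq N$ with $|S|>\ell q$, and all $T\subseteq C$ with $|T|\ge\ell$. If every voter in $S$ weakly prefers every member of $T$ to every non-member, then $W$ has at least $\ell$ members $c$ such that $c\succcurlyeq_i y$ for some $i\in S$ and $y\in T$.

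Approval-STV, the multi-winner counterpart of Approval-IRV, always returns such a committee [Delemazure and Peters, 2024, Section 5].

On linear orders, the axiom gives no constant cost guarantee even for $k=1$, because IRV satisfies it. Constant guarantees for groups are known from axioms that refer to the distances themselves [Kellerhals and Peters, 2024] and for the Expanding Approvals Rule [Kalayci et al., 2024]. On coarse ballots generalized PSC suffices, because balls produce solid coalitions.

Write $d_\ell(i,X)$ for the distance from $i$ to the $\ell$-th closest member of $X$. For $\ell=1$, the following guarantee is a Droop version of the approximate core of Li et al. [2021].

**Theorem 5.2.** *Suppose every voter uses a $(\lambda,\Lambda)$-scale, where $1<\lambda\le\Lambda$, and $W$ satisfies generalized PSC. Let $\gamma>1$ and $1\le\ell\le k$. Then for every group $S$ with $|S|\ge\gamma\ell q$ and every set $X$ of $\ell$ candidates,*
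$$\sum_{i\in S}d_\ell(i,W)\ \le\ 7\Lambda\cdot\frac{\lambda}{\lambda-1}\cdot\frac{\gamma}{\gamma-1}\cdot\sum_{i\in S}d_\ell(i,X).$$

*Proof.* Let $\rho$ be the average of $d_\ell(i,X)$ over $S$, and fix $x\in X$. The average of $r_i$ over $S$ is at most $\rho$. Averaging the triangle inequality over $S$ shows that $X\subseteq B_{2\rho}$. Put $t=d_\ell(x,W)/\Lambda$ and $K=\frac\lambda{\lambda-1}\cdot\frac\gamma{\gamma-1}$. We show that $t\le(2+4K)\rho$, and may assume $t>2\rho$.

Let $s\in I=[\max\{2\rho,t/\lambda\},\,t]$. Then $|B_s|\ge\ell$. By Lemma 2.1(a), the voters in $S$ who are solid at $s$ weakly prefer the members of $B_s$ to all other candidates. If there were more than $\ell q$ such voters, generalized PSC and Lemma 2.1(b) would give $\ell$ members of $W$ at distance less than $\Lambda s\le d_\ell(x,W)$ from $x$, which is impossible. So at least $(1-1/\gamma)|S|$ voters in $S$ are not solid at $s$.

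The interval $I$ has length at least $(1-1/\lambda)(t-2\rho)$. Integrating over $I$ and using Lemma 2.1(c), we get
$$\Big(1-\frac1\gamma\Big)\Big(1-\frac1\lambda\Big)(t-2\rho)\,|S|\ \le\ 4\rho\,|S|.$$
This is the claimed bound on $t$. Finally, $d_\ell(i,W)\le r_i+\Lambda t$, so the average of $d_\ell(i,W)$ over $S$ is at most $\rho+\Lambda(2+4K)\rho\le7\Lambda K\rho$. ∎

Taking $k=\ell=1$, $S=N$ and $\gamma=2$ shows that every single-winner rule satisfying generalized PSC has distortion at most $14\Lambda\lambda/(\lambda-1)$ on $(\lambda,\Lambda)$-scales.

## 6 Conclusion and Future Work

The worst-case guarantee of Approval-IRV depends strongly on how voters use ties. It grows polynomially with the number of candidates if they report only exact ties, and it is 8 if they round to powers of 2.

We have left an additive gap of 2 for $1<\lambda<9/5$. Our lower bounds use non-Euclidean metrics, so better constants may hold in the low-dimensional spaces used in experiments. They also place candidates carefully relative to the thresholds. It would be interesting to know the distortion when each voter's thresholds are shifted independently at random, and in particular whether it can fall below 3 in large electorates.

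## A Delayed Proofs

### A.1 Proof of Theorem 3.4

**Lower bound.** We may assume $m\ge8$. Let $J$ be the largest integer with $(J+2)^3\le m$ and $J(\lambda-1)\le1$. Apply Lemma 3.2 to any $\lambda$-scale, with $r=1$, $p_j=j$, $e=J+2$ and $Q=(J+2)^2$. Its hypothesis holds because $(j+2)/(j+1)\ge1+1/J\ge\lambda$ for $j<J$.

The election has at most $(J+2)^3\le m$ candidates. Since $U(e)\le2e$, we have $\mathrm{cost}(x)\le9Q$. So the distortion is at least $(J+2)/9=\Omega(\min\{m^{1/3},1/(\lambda-1)\})$.

**Upper bound.** Theorem 3.1 gives the bound $O(1/(\lambda-1))$. Let $x$ be optimal, and rescale distances and thresholds so that $\mathrm{cost}(x)=n$. Then $D-1\le\mathrm{cost}(w)/n\le D+1$. It remains to show that $D=O(m^{1/3})$, and we may assume $D\ge124$.

For $\lambda>1$, Theorem 3.1 gives $(\lambda-1)D\le2\lambda^2+3(\lambda-1)\le11$. The bound $(\lambda-1)D\le11$ also holds for $\lambda=1$. Suppose $s\le D$, and voter $i$ approves $c$ while some member of $B_s$ remains. Then $d(i,c)\le\lambda(s+r_i)$, so
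$$d(x,c)\le s+11+3r_i. \tag{5}$$
Let $S=\{i:r_i\le2\}$, so that $|S|\ge n/2$. By (5), voters in $S$ approve only members of $B_{s+17}$ while a member of $B_s$ remains.

Let $\theta(s)$ be the lowest score in round $\tau(s)$. Scores of remaining candidates never decrease, so the lowest score never decreases either. Let $L=\lfloor(D/2-11)/51\rfloor\ge1$. For $s\le51L$, inequality (5) shows that a voter who approves $w$ in round $\tau(s)$ has $r_i\ge D/6$. Hence
$$\theta(s)\le6n/D<n/2. \tag{6}$$

Fix $s\in\{0,51,\dots,51(L-1)\}$ and let $Z_s=B_{s+51}\setminus B_{s+17}$. By (6), some voter in $S$ does not approve the candidate eliminated in round $\tau(s+17)$. She approves another member of $B_{s+34}$, which survives that round. So in the next round, every voter in $S$ approves a member of $Z_s$. In particular, some $c\in Z_s$ is approved by at least $n/(2|Z_s|)$ voters in $S$.

In round $\tau(s)$, this candidate already had at least $\theta(s)$ approvals, none of them from $S$. It keeps all its approvals until it is eliminated, which happens no later than round $\tau(s+51)$. Therefore
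$$\theta(s+51)\ge\theta(s)+\frac n{2|Z_s|}.$$
The $L$ sets $Z_s$ are disjoint. By (6) and the Cauchy–Schwarz inequality,
$$\frac{6n}D\ \ge\ \theta(51L)\ \ge\ \frac n2\sum_s\frac1{|Z_s|}\ \ge\ \frac{nL^2}{2m}.$$
Thus $DL^2\le12m$. Since $L=\Omega(D)$, we get $D=O(m^{1/3})$. ∎

### A.2 Proof of Theorem 4.1

Throughout this proof, implied constants may depend on $\lambda$.

**Upper bound.** Let $x$ be optimal, rescale so that $\mathrm{cost}(x)=n$, and put $A=32/(\lambda-1)$. For $j\ge0$, the interval $[A\lambda^{2j},A\lambda^{2j+1}]$ has length $32\lambda^{2j}$. By Lemma 2.1(c), it contains a radius $s_j$ at which the fraction $\mu_j$ of voters who are not solid is at most $\lambda^{-2j}/8$. Note that $s_{j+1}\ge\lambda s_j$.

Let $J$ be the largest integer with $A\lambda^{2J+2}\le D$. We may assume $J\ge1$, since otherwise $D=O(1)$. For $0\le j\le J$, let $k_j\ge2$ be the number of candidates in round $\tau(s_j)$. For a voter $i$ who is solid at $s_j$, let $T_{ij}$ be her top set in that round. By Lemma 2.1, it contains $y_{s_j}$ and does not contain $w$.

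The score of $y_{s_j}$ is at most $n/k_j$, so $\sum_i1/|T_{ij}|\le n/k_j$, where the sum is over the solid voters. Applying $\ln z\ge1-1/z$ to $z=|T_{ij}|/k_j$ gives
$$\sum_i\ln|T_{ij}|\ \ge\ n\big((1-\mu_j)\ln k_j-\mu_j\big). \tag{7}$$

Say that in each round a voter *pays* the points she gives to the eliminated candidate. From round $\tau(s_j)$ onward, the total payment is at most $n(1/k_j+\dots+1/2)\le n\ln k_j$. All members of $T_{ij}$ are eventually eliminated, and voter $i$ pays $1/|T_{ij}|+\dots+1/2+1\ge\ln|T_{ij}|$ for them.

Let $j<J$, and suppose that $i$ is solid at both $s_j$ and $s_{j+1}$. If $|T_{i,j+1}|\ge2$, then this set contains a candidate outside $B_{s_{j+1}}$. By Lemma 2.1(b), she ranks that candidate strictly below $y_{s_j}$, so $T_{i,j+1}$ and $T_{ij}$ are disjoint. If $|T_{i,j+1}|=1$, the set contributes nothing to (7).

We may therefore add (7) for $j$ and $j+1$, and bound the sum by the total payment $n\ln k_j$. This gives
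$$(1-\mu_{j+1})\ln k_{j+1}\ \le\ \mu_j\ln k_j+\mu_j+\mu_{j+1}\ \le\ \frac{\lambda^{-2j}}8(\ln k_j+2)\ \le\ \frac{\lambda^{-2j}}2\ln k_j.$$
So $\ln k_{j+1}\le\lambda^{-2j}\ln k_j$, and hence $\ln2\le\lambda^{-J(J-1)}\ln m$. It follows that $J=O(\sqrt{\log\log m})$. The distortion is at most $1+D\le1+A\lambda^{2J+4}$, as required.

**Lower bound.** Fix an integer $H\ge2$ and put
$$Q=\lceil4H\lambda^H\rceil,\qquad K=13Q,\qquad J=(3K)^H.$$
We build an election with fewer than $2^{J+1}$ candidates and distortion at least $\lambda^{H-1}/(\lambda+1)$. Since $\log J=O(H^2)$, this proves the lower bound. All voters use the thresholds $\lambda^j$, $j\in\mathbb Z$. We give voters rational weights, which can be replaced by multiplicities.

**Step 1: Candidates.** There are *stages* $j=0,\dots,J-1$, and stage $j$ has $m_j=2^{J-j}$ candidates. Let $a_h=J-(3K)^{H+1-h}$ for $h=1,\dots,H$, and let $a_{H+1}=J$. *Period* $h$ consists of the stages $a_h\le j<a_{h+1}$. Every period has more than $K$ stages.

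We arrange the candidates of each period in a rooted forest. Each candidate of stage $l$ gets $l-j-1$ children from every earlier stage $j$ of its period. There are enough candidates for this, because
$$\sum_{l>j}(l-j-1)m_l\le m_j\sum_{z\ge1}(z-1)2^{-z}=m_j.$$

**Step 2: Voters.** There is a group of *central* voters of weight $Q2^J$. Define $F_j(l)=2^j(l-j+1)$ for $j\le l$. Each candidate of stage $l$ in period $h$ *hosts* a group of *local* voters of weight $F_{a_h}(l)$. The local voters of one period have total weight at most $2^J\sum_{z\ge0}(z+1)2^{-z}=4\cdot2^J$. The *chain* of a local voter is the path from her host to the root of its tree.

Each voter also has a set of *marked* candidates. Consider the distribution that marks each candidate of stage $j$ in period $h$ independently with probability
$$p_j=(1-1/K)^{j-a_h}.$$
We divide every group among the possible sets of marks in exactly these proportions.

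For $h<H$, the last $K$ stages of period $h$ satisfy
$$p_j\le\frac1{Km_j}. \tag{8}$$
To see this, let $u=J-a_{h+1}\ge3K$. Then $j-a_h\ge(3K-1)u-K\ge2Ku$, so $p_j\le4^{-u}$. On the other hand, $Km_j\le2^K2^{u+K}\le4^u$.

**Step 3: The metric.** Extend the forests to one tree with a new vertex $o$, using the following edge lengths.

| Edge | Length |
|---|---|
| central voter to $o$ | $1$ |
| root in period $h$ to $o$ | $\lambda^h$ |
| non-root of stage $j$ to its parent | $\lambda^{j-J}$ |
| local voter to her host | $\lambda^{-1-J}$ |

Let the distance between two points be the length of the longest edge on the path between them. Then the triangle inequality is strict for any three distinct points. Now subtract a small $\delta>0$ from the distance between

- a central voter and each candidate she marks,
- a local voter and each candidate on her chain, and
- a local voter and each candidate she marks outside her host's tree in the forest.

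For small enough $\delta$ the result is a metric, and each reduced distance moves down by exactly one cell.

**Step 4: Top sets.** We show by induction over the rounds that candidates are eliminated in order of stage, until only period $H$ is left. Suppose this has been so up to the current round. Let $j$ be the lowest remaining stage, and let it lie in period $h<H$. Call a local voter *loyal* if some member of her chain remains. Call all other voters *free*.

A loyal voter approves only the first remaining member of her chain. Indeed, her distance to it is less than $\lambda^{j-J}$, and later members of the chain lie in higher cells. The path to any other remaining candidate in her tree ends with the edge from that candidate's parent, which has length at least $\lambda^{j-J}$. Candidates in other trees are at distance at least 1.

Next, $F_j(j)=2^j$ and $F_{j+1}(l)-F_j(l)=(l-j-1)2^j\ge0$ for $j<l$. So the elimination of a stage passes exactly this difference to each stage-$l$ candidate of the same period. By induction over the stages, such a candidate has loyal support $F_j(l)$ when stage $j$ begins. Candidates of later periods have at least this much. Thus, in the current round, a candidate of stage $j$ has loyal support $2^j$, and a candidate of stage $l>j$ has at least $2^j(l-j)$ more.

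If a local voter is free, her whole tree has been eliminated. So every free voter is at distance $\lambda^g$ from each remaining candidate of period $g$, reduced by $\delta$ if she marks it. Let $E$ be the event that she marks a remaining candidate of period $h$.

- On $E$, her top set consists of the remaining candidates of period $h$ that she marks.
- Outside $E$, it consists of all remaining candidates of period $h$, together with the candidates of period $h+1$ that she marks.

Whether a voter is free depends only on her group, so the marks of the free voters follow the distribution from Step 2.

**Step 5: Scores.** Let $c$ be a remaining candidate of stage $j$, and let $c'$ have stage $l>j$. Let $\Delta$ be the points that a random free voter gives to $c$ minus the points she gives to $c'$. We first show that
$$\mathbb E[\Delta\mathbf 1_E]\le\frac{4(l-j)}{Km_j}. \tag{9}$$
If $j$ is among the last $K$ stages of its period, the left side is at most $p_j$, and (8) applies.

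Otherwise, let $p'=p_l$ if $c'$ is in period $h$, and $p'=0$ if not. Let $Z$ be the number of marked remaining candidates of period $h$ other than $c$ and $c'$. By independence, the left side of (9) equals $(p_j-p')\,\mathbb E[1/(1+Z)]$. We have $p_j-p'\le p_j(l-j)/K$. This is Bernoulli's inequality if $c'$ is in period $h$, and follows from $l-j>K$ if not.

All of stage $j+1$ remains, so $Z$ dominates a binomial variable with $m_{j+1}-1$ trials and success probability $p_{j+1}$. Therefore
$$\mathbb E\Big[\frac1{1+Z}\Big]\le\frac{1-(1-p_{j+1})^{m_{j+1}}}{m_{j+1}p_{j+1}}\le\frac4{m_jp_j},$$
which proves (9).

Outside $E$, the top set contains all of stage $j+1$, because that stage is either in period $h$ or is marked with probability 1. So $\Delta\le2/m_j$, and $\Delta=0$ if $c'$ is approved. The conditional probability that $c'$ is not approved is at most $(l-j)/K$. Indeed, it is 0 if $c'$ is in period $h$, and it is $1-p_l\le(l-a_{h+1})/K$ if $c'$ is in period $h+1$. For later periods, $l-j>K$.

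Together with (9), this gives $\mathbb E[\Delta]\le6(l-j)/(Km_j)$. The free voters have total weight at most $(Q+4H)2^J\le2Q2^J$. So they favor $c$ over $c'$ by at most
$$\frac{12Q}{K}\,2^j(l-j)<2^j(l-j).$$
By Step 4, $c$ has a strictly lower score than $c'$. Hence a candidate of stage $j$ is eliminated, which completes the induction.

**Step 6: Costs.** Every winner is in period $H$, so the central voters alone contribute at least $\lambda^{H-1}Q2^J$ to its cost. A candidate of period 1 has cost at most $\lambda Q2^J+4H2^J\lambda^H\le(\lambda+1)Q2^J$. The distortion is therefore at least $\lambda^{H-1}/(\lambda+1)$. ∎
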